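# Learning and Computing Nash Equilibria with Many Agents by Deterministic Lattice Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find an approximate Nash equilibrium when there are many agents, each with a fixed number of actions. The best published algorithm for such normal-form games takes time $N^{O(\log\log\log N)}$ on inputs of size $N$, and whether polynomial time suffices has been open since 2013. We give a deterministic algorithm that runs in polynomial time and logarithmic space. It returns a well-supported equilibrium, and it extends to discounted Markov games with a fixed number of states. The algorithm scans an explicit list of $2^{O(n)}$ policy profiles that contains an approximate equilibrium of every $n$-agent game. The same list gives uncoupled learning dynamics that stop after $2^{O(n)}$ rounds and use $O(n)$ bits per agent. The proof separates the component-wise and cross-component effects of a product distribution and combines them in a spectral argument. A lower bound shows that the length of the list is essentially optimal.

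## 1 Introduction

In multi-agent reinforcement learning, $n$ agents act in a shared environment and each collects her own reward. A standard goal is an $\varepsilon$-Nash equilibrium, a profile of independent policies from which no agent gains more than $\varepsilon$ by deviating. The classical learning rules that reach this goal in general games work by search: the agents try a candidate profile and move on if someone is dissatisfied [9, 11, 13]. Their cost is governed by the number of candidates they must try.

**Background and our focus.** We fix $\varepsilon$ and the number $m$ of actions, and let $n$ grow. A normal-form game then has $N=nm^n$ entries. Babichenko, Barman and Peretz [2, 3] showed that some $\varepsilon$-equilibrium has all its probabilities on a grid of mesh $1/O(\log n)$. This leaves $2^{O(n\log\log n)}=N^{O(\log\log\log N)}$ candidates. On the other side, uncoupled dynamics need $2^{\Omega(n)}$ rounds [4].

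The question of a $\mathrm{poly}(N)$ algorithm is raised in [3]. Arieli and Babichenko [1] obtained one for *weak* equilibria, in which a constant fraction of the agents may be arbitrarily dissatisfied. We require every agent to be satisfied, and we require the search to be deterministic.

**Main difficulty.** Randomly rounding an equilibrium to a grid of constant mesh upsets each agent with a small constant probability. A union bound over the agents then forces the mesh to shrink with $n$. Showing that the set of approximate equilibria has large volume would not be enough either, because a set of large volume can miss any given finite list.

**Our contributions.** We replace the grid by a lattice in which one integer determines the policies of all the agents.

- For fixed $\varepsilon$, $m$, number of states and discount factor, an explicit list of $2^{O(n)}$ profiles contains a well-supported $\varepsilon$-equilibrium of every Markov game (Theorem 1).
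- Scanning the list is a deterministic polynomial-time approximation scheme that uses logarithmic space (Theorem 2).
- Agents who observe only their own rewards can scan the list with $O(n)$ bits of memory and one public bit per candidate (Theorem 3).
- For normal-form games, the length of the list is essentially optimal in both $n$ and $\varepsilon$ (Theorem 4).

Our starting point is the analysis of factored MDPs by Tian, Qian and Sra [20]. They split the change in a product distribution into component-wise terms, controlled by a variance, and cross-component terms, for which a crude $L_1$ bound is harmless. We apply this split to the product of the agents' policies.

### 1.1 Related work

**Search for equilibria.** The grid method goes back to Lipton, Markakis and Mehta [17]. For two agents with many actions, quasi-polynomial time is necessary under the exponential time hypothesis for PPAD [19], so some restriction on $m$ is to be expected. Game-independent search in that regime is studied in [5, 8]. The route to polynomial time proposed in [1, 3] is a product grid of constant mesh. Our list is not a product set, and we make no claim about such grids.

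**Learning in games.** Our learning rule is a form of regret testing [9, 11], with a public signal of dissatisfaction as in uncoupled dynamics with observed actions [13]. What is new is the sequence of candidates. For Markov games, approximating stationary equilibria is PPAD-hard when the number of states grows [7].

**Spectral and lattice methods.** Lemma 8 is a flat, spectral form of Gromov's cube inequality [12], and we do not claim it as new. Our proof of it follows the Dirac operator method of Wang, Xie and Yu [21], with Witten's model operator [22] and a tangent potential as in [6]. The point sets are Korobov's lattice rules [16], and their use for exact sampling of trigonometric polynomials is standard [14]. In coding theory, Dirichlet eigenvalues are related to dual distance in [10, 18]. Our main technical step is Lemma 9, which turns a function of low energy into a lattice point that satisfies all the nonlinear constraints at once.

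## 2 Preliminaries and problem formulation

### 2.1 Learning in Markov games

A Markov game has $n$ agents, $S$ states, $m\ge2$ actions per agent, a transition kernel, rewards $r_i\in[0,1]$ and a discount factor $\gamma\in[0,1)$. Transitions and rewards depend on the state and the joint action. A stationary profile $\pi$ specifies independent action distributions $\pi_i(\cdot|s)$. Its normalized Q-values are
$$Q_i^\pi(s,a)=(1-\gamma)\,\mathbb E\Big[\sum_{h\ge0}\gamma^h r_i(s_h,\mathbf a_h)\ \Big|\ s_0=s,\ a_{0,i}=a\Big].$$

**Definition 1 (Equilibrium).** A profile $\pi$ is an *$\varepsilon$-equilibrium* if $Q_i^\pi(s,a)\ge\max_{a'}Q_i^\pi(s,a')-\varepsilon$ whenever $\pi_i(a|s)>0$.

By contraction of the Bellman operator, no deviation then gains more than $\varepsilon/(1-\gamma)$ from any state. Normal-form games are the case $S=1$, $\gamma=0$. There Definition 1 is the well-supported $\varepsilon$-Nash equilibrium, which is stronger than the ordinary notion.

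We consider two problems. In the *computational* problem, the game is given as tables of binary fractions, of total length $N\ge m^n$. In the *learning* problem, the tables are unknown. The agents may restart the game from any state, each observes the states and her own rewards, and each may raise a public veto after a test. In a repeated normal-form game with observed actions, the veto costs one round of play.

### 2.2 Factored policies

Fix a binary tree with $m$ leaves, $m-1$ internal nodes and depth $\ell=\lceil\log_2m\rceil$. The leaves are the actions. A *component* is a triple $j=(i,s,v)$ of an agent, a state and an internal node. We number the components from $1$ to
$$d=nS(m-1).$$
A vector $x\in[0,1]^d$ defines a profile $\pi[x]$. In state $s$, agent $i$ descends from the root. At node $v$ she moves to the child $v_1$ with probability $x_{(i,s,v)}$, and to the child $v_0$ otherwise.

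Let $\rho(y)=630\int_0^yu^4(1-u)^4\,du$, so that $\rho(1)=1$. Define a $1$-periodic $C^4$ function $\sigma$ by
$$\sigma(\theta)=\begin{cases}0,&-3/8\le\theta\le-1/8,\\ \rho(4\theta+1/2),&-1/8\le\theta\le1/8,\\ 1,&1/8\le\theta\le3/8,\\ \rho(5/2-4\theta),&3/8\le\theta\le5/8.\end{cases}$$
We apply $\sigma$ to vectors entrywise. Each point $\theta$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ thus gives a profile $\pi[\sigma(\theta)]$.

**Notation.** We assume that $1/\varepsilon\ge2$ is an integer and put $\eta=\varepsilon/(4\ell)$. The effective horizon $H$ is the least positive integer with $\gamma^H\le\varepsilon/2$, so $H=1$ for normal-form games. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. The *spectrum* of $f(\theta)=\sum_{\xi\in\mathbb Z^d}\hat f(\xi)e^{2\pi\mathrm i\langle\xi,\theta\rangle}$ is the support of $\hat f$. Let
$$\omega(\xi)=\prod_{j=1}^d(1+|\xi_j|).$$
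Then $|\xi|\le\omega(\xi)$ and $\omega(\xi\pm\xi')\le\omega(\xi)\omega(\xi')$. The letters $c,c_1,c_2,\dots,C$ denote absolute constants.

## 3 Lattice search and complexity bounds

Both of our algorithms use the list built by Algorithm 1, in which $c$ is a sufficiently large integer constant. The construction never reads the rewards or the transitions.

> **Algorithm 1: `Lattice_List`$(\varepsilon)$**
>
> 1. Set $T=\lceil(cH^3)^d/\sqrt\eta\,\rceil$ and $R=\lceil c\sqrt{dH}/\eta\rceil$.
> 2. Let $\mathcal K$ be the set of pairs $(\xi,\xi')\in\mathbb Z^d\times\mathbb Z^d$ with $\omega(\xi)\le T^2$ and $|\xi'|\le2R$.
> 3. Let $p$ be the least prime larger than $d|\mathcal K|$.
> 4. Find the least $z\in\{0,\dots,p-1\}$ such that $\sum_j\zeta_jz^{j-1}\not\equiv0\pmod p$ for every nonzero $\zeta=\xi+\xi'$ with $(\xi,\xi')\in\mathcal K$.
> 5. Return $(p,z)$. For $t=0,\dots,p-1$, this pair defines
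> $$\theta^{(t)}=\tfrac tp\,(1,z,\dots,z^{d-1})\bmod1,\qquad \pi^{(t)}=\pi[\sigma(\theta^{(t)})].$$

**Theorem 1 (A universal list).** *Given $H$, Algorithm 1 terminates in space $O(B)$ and time $2^{O(B)}$, where $B=d\log(2H\ell/\varepsilon)$. Its output satisfies*
$$p\le(CH^{13}\ell/\varepsilon)^{d+2}.$$
*For every Markov game with parameters $n,S,m,\gamma$, at least one of $\pi^{(0)},\dots,\pi^{(p-1)}$ is an $\varepsilon$-equilibrium.*

For example, consider binary-action normal-form games. There is one pair $(p,z)$, with $p\le(C/\varepsilon)^{n+2}$, such that every game has a well-supported $\varepsilon$-equilibrium of the form $x_i=\sigma(tz^{i-1}/p)$.

> **Algorithm 2: `Lattice_Search`$(\varepsilon)$**
>
> 1. Obtain $(p,z)$ from `Lattice_List`$(\varepsilon/2)$.
> 2. For $t=0,\dots,p-1$:
>    - Each agent $i$ obtains estimates $\hat Q_i(s,a)$ of her Q-values under $\pi^{(t)}$, to accuracy $\varepsilon/8$.
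>    - She vetoes if $\hat Q_i(s,a)<\max_{a'}\hat Q_i(s,a')-3\varepsilon/4$ for some $(s,a)$ with $\pi_i^{(t)}(a|s)>0$.
>    - If nobody vetoes, return $\pi^{(t)}$.

When the game is given, the estimates are computed by summing over short trajectories.

**Theorem 2 (Complexity of lattice search).** *Fix $S,m,\gamma$ and $\varepsilon$. An $\varepsilon$-equilibrium of a given Markov game with any number of agents can be computed deterministically in time $\mathrm{poly}(N)$ and work space $O(\log N)$. For binary-action normal-form games, the time is $N^{O(\log(1/\varepsilon))}$.*

This improves the $N^{O(\log\log\log N)}$ bound of [2], and it removes the exceptional agents allowed in [1].

## 4 Lattice regret testing and convergence bounds

When the game is unknown, the agents obtain the estimates by playing. Let $H'$ be the least positive integer with $\gamma^{H'}\le\varepsilon/32$, and let
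$$M=\lceil128\,\varepsilon^{-2}\ln(2pnSm/\delta)\rceil.$$
For each triple $(i,s,a)$ in turn, the agents run $M$ rollouts of length $H'$ from $s$. They follow $\pi^{(t)}$, except that the first action of agent $i$ is $a$. She averages her normalized discounted returns, recording each to accuracy $\varepsilon/32$. We call this version of Algorithm 2 *lattice regret testing*.

**Theorem 3 (Convergence of lattice regret testing).** *In every Markov game, with probability at least $1-\delta$, lattice regret testing returns an $\varepsilon$-equilibrium within $pnSmMH'$ steps. For fixed $S,m,\gamma,\varepsilon$, this is $2^{O(n)}\log(2/\delta)$ steps, and each agent uses $O(n+\log\log(4/\delta))$ bits of memory.*

*In a normal-form game where each agent knows her own payoff table and actions are observed, the search is deterministic and takes at most $p$ rounds.*

No shared randomness is needed. Agents with exponential memory could also broadcast their tables in $2^{O(n)}$ rounds, but they would then have to solve the game. Theorem 3 achieves this number of rounds together with linear memory and $2^{O(n)}$ total computation.

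## 5 Proof sketch

We outline the proof of Theorem 1 for $H=1$. The complete argument is in Appendix A.

**The two kinds of terms.** The equilibrium conditions follow from $d$ inequalities $|G_j(\theta)|\le\eta$. Apart from a one-variable boundary term, $G_j$ is the mean $\bar\varphi(y)$ of a bounded function of independent coins with biases $y=\sigma(\theta)$. The inverse telescoping identity of [20] reads
$$\bar\varphi(y')-\bar\varphi(y)=\underbrace{\sum_k(y'_k-y_k)\,\partial_k\bar\varphi(y)}_{\text{component-wise}}+\underbrace{\sum_k(y'_k-y_k)\big[\partial_k\bar\varphi(y_{\le k},y'_{>k})-\partial_k\bar\varphi(y)\big]}_{\text{cross-component}}.$$
The component-wise coefficients share a single variance budget. This gives $|\nabla G_j|=O(1)$ for every $d$ (Lemma 6). Interactions among components, of all orders, are bounded crudely by products of $L_1$ norms. This shows that a fixed set of $2^{O(d)}$ frequencies approximates every $G_j$ (Lemma 7). The crude bound only multiplies the length of the list by $2^{O(d)}$.

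**The mechanism of the lattice.** An index argument uses the gradient bound to produce a unit function $\psi$ with $\|\nabla\psi\|=O(\sqrt d/\eta)$, supported where all the inequalities hold (Lemma 8). Most of its Fourier mass lies in a ball of radius $R=O(\sqrt d/\eta)$. Such a ball contains only $O(1/\eta)^d$ integer points, so a short lattice rule separates all the relevant frequencies.

We filter $\psi$ to this ball and sample it on the lattice. This operation commutes with multiplication by each truncated $G_j$, up to an error $O(1/R)$ whose constant does not depend on $d$. It follows that the sampled function has squared mass $O(1/(\eta R)^2)$ on the points that violate the $j$th inequality. Summed over $j$, this is less than its total squared mass. Some lattice point therefore violates none of them (Lemma 9).

## 6 Lower bounds

Babichenko and Rubinstein [4, Corollary 1.1] prove that, for some constant $\varepsilon>0$, any uncoupled dynamics need $2^{\Omega(n)}$ rounds to reach an $\varepsilon$-Nash equilibrium in $n$-agent binary-action games. The exponent in Theorem 3 is therefore of optimal order. For game-independent lists, a packing argument also captures the dependence on $\varepsilon$.

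**Theorem 4 (Lower bound for universal lists).** *A list that contains an $\varepsilon$-equilibrium of every Markov game with parameters $n,S,m,\gamma$ has length at least*
$$\Big(\frac{1-\gamma}{64m^2\varepsilon}\Big)^{2\lfloor n/2\rfloor S(m-1)}.$$

For normal-form games with fixed $m$ and small $\varepsilon$, Theorems 1 and 4 show that the shortest universal list has length $\Theta(1/\varepsilon)^{\,n(m-1)+O(1)}$. The proof is in Appendix C.

## 7 Conclusion

With a fixed number of actions and states, approximate equilibria can be found deterministically in polynomial time, however many agents there are. One lattice serves all games, so learning agents can scan it with very little memory.

Several questions remain. The exponent of $N$ in our bound is nearly linear in $m$, and we do not know a deterministic algorithm whose exponent is polylogarithmic in $m$ and independent of $n$. We have not optimized the dependence on $H$. Our learning rule also relies on restarts and on a public veto.

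## Appendix A. Analysis of the lattice list

### A.1 Reduction to a system of inequalities

Fix a game and $x\in[0,1]^d$. For a node $v$ of the tree, let $q_{i,s}(v)$ be the expected normalized discounted return of agent $i$ over $H$ steps from $s$. Here everyone follows $\pi[x]$, except that the first descent of agent $i$ starts at $v$. For a leaf $a$,
$$0\le Q_i^{\pi[x]}(s,a)-q_{i,s}(a)\le\gamma^H\le\varepsilon/2.\tag{A.1}$$
For a component $j=(i,s,v)$, we have $q_{i,s}(v)=x_jq_{i,s}(v_1)+(1-x_j)q_{i,s}(v_0)$. Put
$$F_j(x)=q_{i,s}(v_1)-q_{i,s}(v_0).$$

Draw independent coins $Y_{k,h}\sim\mathrm{Bernoulli}(x_k)$ for $1\le k\le d$ and $0\le h<H$. Let all descents at step $h$ use the coins $Y_{\cdot,h}$. Averaging over the transitions gives
$$F_j(x)=\mathbb E\,\varphi_j(Y),\qquad\varphi_j:\{0,1\}^{d\times H}\to[-1,1],\tag{A.2}$$
where $\varphi_j$ does not depend on $x$.

Fix a smooth $1$-periodic function $b$ with $b(\pm1/4)=\pm3$. We require it to be nonnegative on $[1/8,3/8]$, nonpositive on $[-3/8,-1/8]$, and zero on the rest of the period. Define
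$$G_j(\theta)=b(\theta_j)-F_j(\sigma(\theta)).$$
Since $|F_j|\le1$,
$$\pm G_j(\theta)\ge2\quad\text{whenever }\theta_j=\pm1/4.\tag{A.3}$$

**Lemma 5 (Reduction).** *If $\theta\in\mathbb T^d$ satisfies $|G_j(\theta)|\le\eta$ for all $j$, then $\pi[\sigma(\theta)]$ is an $\varepsilon$-equilibrium.*

*Proof.* Let $x=\sigma(\theta)$. If $F_j(x)>\eta$, then $b(\theta_j)>0$ and so $x_j=1$. If $F_j(x)<-\eta$, then likewise $x_j=0$. So at each node, either the values of the two children differ by at most $\eta$, or the better child is chosen with probability one.

In both cases, every child has value at most $\eta$ above its parent. Every child chosen with positive probability has value at most $\eta$ below its parent. Hence all leaves are at most $\ell\eta$ above the root, and all supported leaves are at most $\ell\eta$ below it. The gap is at most $2\ell\eta=\varepsilon/2$, and (A.1) completes the proof. ∎

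### A.2 Component-wise and cross-component bounds

The next lemma uses a summed form of the component variance bound in [20].

**Lemma 6 (Component-wise bound).** *For all $j$ and $\theta$, we have $|\nabla G_j(\theta)|\le c_1\sqrt H$.*

*Proof.* Drop the index $j$ in (A.2), and let $\bar\varphi$ be the multi-affine extension of $\varphi$. Let $\Delta_{k,h}$ be its partial derivative in the coordinate $(k,h)$, evaluated at the mean of $Y$. Then
$$\mathbb E[\varphi\mid Y_{k,h}]-\mathbb E\varphi=(Y_{k,h}-x_k)\Delta_{k,h}.$$
These functions are the projections of $\varphi-\mathbb E\varphi$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_{k,h}x_k(1-x_k)\Delta_{k,h}^2\le\operatorname{Var}\varphi\le1.$$
Since $\partial_kF=\sum_h\Delta_{k,h}$, the Cauchy–Schwarz inequality yields $\sum_kx_k(1-x_k)(\partial_kF)^2\le H$.

The ratio $\rho'^2/(\rho(1-\rho))$ is continuous on $(0,1)$ and tends to zero at both ends. Hence $\sigma'^2\le C\sigma(1-\sigma)$, and the chain rule gives $|\nabla(F\circ\sigma)|^2\le CH$. Finally, $b'$ is bounded. ∎

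**Lemma 7 (Cross-component bound).** *For all $j$, we have $\sum_\xi|\hat G_j(\xi)|\,\omega(\xi)^2\le(c_2H^3)^d$, where $c_2\ge1$.*

*Proof.* For $y\in\mathbb T$, let $\beta(y)=(1-\sigma(y),\sigma(y))^{\otimes H}$ be the law of $H$ coins of bias $\sigma(y)$. By (A.2),
$$F_j(\sigma(\theta))=\langle\varphi_j,\ \beta(\theta_1)\otimes\dots\otimes\beta(\theta_d)\rangle.$$
By Hölder's inequality, the Fourier coefficient of this function at $\xi$ has modulus at most $\prod_k\|\hat\beta(\xi_k)\|_1$.

The fourth derivative of $\beta$ is a sum of $H^4$ tensor products. In each of them, at most four factors are differentiated, and the others have $L_1$ norm one. So $\|\beta^{(4)}(y)\|_1\le CH^4$. Integration by parts gives $\|\hat\beta(r)\|_1\le CH^4/r^4$ for $r\ne0$, and we always have $\|\hat\beta(r)\|_1\le1$. Splitting the sum at $|r|=H$,
$$\sum_{r\in\mathbb Z}(1+|r|)^2\|\hat\beta(r)\|_1=O(H^3).$$
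Taking the product over the $d$ coordinates bounds the contribution of $F_j\circ\sigma$. The term $b(\theta_j)$ adds an absolute constant. ∎

### A.3 A function of low energy

Let $\mathcal C=[-1/4,1/4]^d$, $L\ge1$ and $0<\alpha\le1$. We call real functions $g_1,\dots,g_d$ *$(L,\alpha)$-admissible* if each is $L$-Lipschitz and $\pm g_j\ge\alpha$ on the face $\theta_j=\pm1/4$ of $\mathcal C$.

**Lemma 8 (Cube inequality).** *Let $g_1,\dots,g_d$ be $(L,\alpha)$-admissible. There is $\psi\in W^{1,2}(\mathbb R^d)$ that vanishes outside*
$$\Omega=\{\theta\in\mathcal C:\max_j|g_j(\theta)|<\alpha\}$$
*and satisfies $\|\psi\|=1$ and $\|\nabla\psi\|\le7L\sqrt d/\alpha$.*

*Proof.* Within this proof, extend $g_j$ from $\mathcal C$ to $\mathbb R^d$ by composing with the nearest-point projection. The extension is $L$-Lipschitz, and $\pm g_j\ge\alpha$ whenever $\pm\theta_j\ge1/4$. In particular, $\max_j|g_j|\ge\alpha$ outside $\Omega$.

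Put $\lambda=2\pi L/\alpha$ and let $K$ be large. For $|y|<\alpha/2$, let $w(y)$ be $\lambda\tan(\pi y/\alpha)$ clipped to $[-K,K]$. For $|y|\ge\alpha/2$, let $w(y)=K\operatorname{sign}y$. Define
$$w_j=w\circ g_j,\qquad U_j(\theta)=\theta_j+w_j(\theta).$$
The local Lipschitz constant of $w$ at $y$ is at most $(\pi/\alpha)(\lambda+w(y)^2/\lambda)$. So, almost everywhere,
$$|\nabla U_j|\le1+\tfrac12(\lambda^2+w_j^2).$$
The numbers $\theta_j$ and $w_j$ can have opposite signs only if $|\theta_j|<1/4$. Hence
$$U_j^2\ge w_j^2-\tfrac12|w_j|\ge\tfrac34w_j^2-\tfrac14.$$
Since $\lambda\ge2\pi$, these two bounds give $|\nabla U_j|-U_j^2\le\lambda^2-w_j^2/4$.

The map $U$ is Lipschitz and $U(\theta)-\theta$ is bounded. Lemma 10 therefore provides a vector-valued function $u$ with $\|u\|=1$ and
$$\|\nabla u\|^2+\frac14\int\sum_jw_j^2\,|u|^2\le d\lambda^2.$$
Outside the open set $\Omega'=\{\max_j|g_j|<\alpha/2\}$, some $w_j^2$ equals $K^2$. Thus $\|u\mathbf 1_{\mathbb R^d\setminus\Omega'}\|\le\tau$, where $\tau=2\lambda\sqrt d/K$.

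Let $\kappa$ be the function $2-2\max_j|g_j|/\alpha$ clipped to $[0,1]$. It equals one on $\Omega'$, vanishes outside $\Omega$, and is $(2L/\alpha)$-Lipschitz. Using $|\nabla|u||\le|\nabla u|$, we get
$$\big\|\kappa|u|\big\|\ge1-\tau,\qquad\big\|\nabla(\kappa|u|)\big\|\le\lambda\sqrt d+2L\tau/\alpha.$$
Since $2\pi<7$, normalizing $\kappa|u|$ gives the required $\psi$ once $K$ is large enough. ∎

### A.4 Sampling on the lattice

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ with $\chi(y)=1$ for $|y|\le1/2$ and $\chi(y)=0$ for $|y|\ge1$. Let $c_3$ be its constant from Lemma 11, and put $c_4=4+c_3^2$. Write $\mathcal B_R=\{\xi\in\mathbb Z^d:|\xi|\le R\}$.

**Lemma 9 (An approximate zero on the lattice).** *Let $g_1,\dots,g_d$ be $(L,\alpha)$-admissible trigonometric polynomials whose spectra lie in a finite set $\Gamma\ni0$. Let $R\ge c_4L\sqrt d/\alpha$. Suppose that $\xi\mapsto\sum_j\xi_jz^{j-1}\bmod p$ is injective on $\Gamma+\mathcal B_R$. Then some $t$ satisfies $\max_j|g_j(\theta^{(t)})|<2\alpha$.*

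*Proof.* **Step 1: the filter.** Let $\Pi$ be the operator on $L^2(\mathbb T^d)$ that multiplies the Fourier coefficient at $\xi$ by $\chi(|\xi|/R)$. We also write $g_j$ for multiplication by $g_j$. We claim that
$$\|g_j\Pi-\Pi g_j\|\le\frac{c_3L}{2\pi R}.\tag{A.4}$$

Let $D$ be the Dirac operator of Appendix D, acting on $L^2(\mathbb T^d;E)$. On the frequency $\xi$, it is a Hermitian matrix whose square is $4\pi^2|\xi|^2I$. Since $\chi$ is even, $\chi(D/(2\pi R))=\Pi\otimes I_E$. The commutator $Dg_j-g_jD$ is multiplication by $\sum_k(\partial_kg_j)\mathsf a_k$, which has norm at most $L$ by (D.1). Lemma 11 now gives (A.4).

**Step 2: the sampling operator.** Give $\mathbb Z_p$ the uniform probability measure, and let $\mathrm{Res}\,f=(f(\theta^{(t)}))_{t\in\mathbb Z_p}$. By injectivity, the characters indexed by $\Gamma+\mathcal B_R$ restrict to distinct characters of $\mathbb Z_p$. So $\mathrm{Res}$ is an isometry on polynomials with spectrum in $\Gamma+\mathcal B_R$.

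Define $J=\mathrm{Res}\,\Pi$, and let $\tilde g_j$ be multiplication by $\mathrm{Res}\,g_j$ on $L^2(\mathbb Z_p)$. Then
$$\tilde g_jJ-Jg_j=\mathrm{Res}\,(g_j\Pi-\Pi g_j).$$
Every function in the range of $g_j\Pi-\Pi g_j$ has spectrum in $\Gamma+\mathcal B_R$. The bound (A.4) therefore also holds for $\tilde g_jJ-Jg_j$. A second use of Lemma 11 gives
$$\Big\|\chi\Big(\frac{\tilde g_j}{2\alpha}\Big)J-J\chi\Big(\frac{g_j}{2\alpha}\Big)\Big\|\le\frac{c_3^2L}{4\pi\alpha R}\le\frac1{4\pi\sqrt d}.\tag{A.5}$$

**Step 3: comparing masses.** Take $\psi$ from Lemma 8. It is supported in $\mathcal C$, so we may regard it as a function on $\mathbb T^d$. By Parseval's identity,
$$\|J\psi\|^2=\|\Pi\psi\|^2\ge1-\sum_{|\xi|>R/2}|\hat\psi(\xi)|^2\ge1-\frac{\|\nabla\psi\|^2}{\pi^2R^2}\ge1-\frac{49}{16\pi^2}>\frac12.\tag{A.6}$$

Let $V_j=\{t:|g_j(\theta^{(t)})|\ge2\alpha\}$. Since $\psi$ vanishes wherever $|g_j|\ge\alpha$, we have $\chi(g_j/(2\alpha))\psi=\psi$. The multiplier $\chi(\tilde g_j/(2\alpha))$ vanishes on $V_j$. So (A.5) yields
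$$\|\mathbf 1_{V_j}J\psi\|\le\Big\|J\psi-\chi\Big(\frac{\tilde g_j}{2\alpha}\Big)J\psi\Big\|\le\frac1{4\pi\sqrt d}.$$
If $V_1,\dots,V_d$ covered $\mathbb Z_p$, summing the squares would give $\|J\psi\|^2\le1/(16\pi^2)$. This contradicts (A.6). ∎

### A.5 The universal list (proof of Theorem 1)

*Proof.* **Size.** Since $\sum_{r\in\mathbb Z}(1+|r|)^{-2}<3$, at most $3^dT^4$ vectors satisfy $\omega(\xi)\le T^2$. Put $\mu=2R/\sqrt d$. Every $\xi'\in\mathcal B_{2R}$ has $\|\xi'\|_1\le\mu d$, so
$$|\mathcal B_{2R}|\le e^d\Big(\sum_{r\in\mathbb Z}e^{-|r|/\mu}\Big)^d\le e^d(1+2\mu)^d.$$
Substituting $T$ and $R$ gives $|\mathcal K|\le\eta^{-2}(CH^{13}/\eta)^d$. Bertrand's postulate gives $p\le2d|\mathcal K|$, which proves the stated bound.

**Existence of $z$.** The coordinates of each $\zeta=\xi+\xi'$ in Step 4 have absolute value less than $T^2+2R\le|\mathcal K|<p$. A nonzero $\zeta$ thus defines a nonzero polynomial over $\mathbb F_p$, with at most $d-1$ roots. Fewer than $p$ values of $z$ are excluded in total.

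**Resources.** For $(\xi,\xi')\in\mathcal K$, we have $\omega(\xi)\le T^2$ and, by the AM–GM inequality, $\omega(\xi')\le(1+\mu)^d$. Writing the coordinates in a self-delimiting binary code therefore takes $O(B)$ bits. Also $\log p=O(B)$. All steps can be carried out by enumeration in space $O(B)$ and time $2^{O(B)}$.

**Correctness.** Fix a game. Let $\Gamma=\{\xi:\omega(\xi)\le T\}$, and let $g_j$ be the Fourier series of $G_j$ truncated to $\Gamma$. It is real because $\Gamma=-\Gamma$. Put $A=(c_2H^3)^d$. If $c\ge7c_2$, then $T\ge7A/\sqrt\eta$. By Lemma 7, at every point,
$$|G_j-g_j|\le A/T^2\le\eta/49,\qquad|\nabla G_j-\nabla g_j|\le2\pi A/T\le1.$$
By Lemma 6 and (A.3), the $g_j$ are $(L,\alpha)$-admissible with $L=c_1\sqrt H+1$ and $\alpha=\eta/3$. If $c\ge3c_4(c_1+1)$, then $R\ge c_4L\sqrt d/\alpha$.

The difference of two elements of $\Gamma+\mathcal B_R$ has the form $\xi+\xi'$ with $(\xi,\xi')\in\mathcal K$. The choice of $z$ therefore gives the injectivity required by Lemma 9. That lemma yields a $t$ with
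$$|G_j(\theta^{(t)})|\le2\eta/3+\eta/49\le\eta\quad\text{for all }j.$$
By Lemma 5, $\pi^{(t)}$ is an $\varepsilon$-equilibrium. ∎

## Appendix B. Analysis of the search algorithms

Suppose that all estimates in Algorithm 2 have error at most $\varepsilon/8$. By Theorem 1, the list contains an $(\varepsilon/2)$-equilibrium. Its estimated gaps are at most $3\varepsilon/4$, so it is not vetoed. Conversely, a profile that is not vetoed has true gaps at most $\varepsilon$. The algorithm therefore returns an $\varepsilon$-equilibrium, and it remains to supply the estimates.

### B.1 Proof of Theorem 2

*Proof.* For fixed parameters, $B=O(n)=O(\log N)$. Each probability $\pi_i^{(t)}(a|s)$ is a rational number with $O(\log p)$ bits. It can be recomputed exactly from $(p,z,t)$ whenever it is needed.

Truncating at the constant horizon $H'$ changes each Q-value by at most $\varepsilon/32$. The truncated value is a sum over at most $(Sm^n)^{H'}=N^{O(1)}$ trajectories. Each term is a product of $O(n)$ numbers in $[0,1]$. Fixed-point arithmetic with $O(\log N)$ bits evaluates the sum to accuracy $\varepsilon/32$, in polynomial time and logarithmic space.

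For binary-action normal-form games, $H=H'=\ell=1$ and $d=n$. The total time is $2^{O(B)}\mathrm{poly}(N)=N^{O(\log(1/\varepsilon))}$. ∎

### B.2 Proof of Theorem 3

*Proof.* Truncation and rounding each contribute an error of at most $\varepsilon/32$. Returns lie in $[0,1]$. By Hoeffding's inequality, the sampling error of one estimate exceeds $\varepsilon/16$ with probability at most $2e^{-M\varepsilon^2/128}\le\delta/(pnSm)$. A union bound makes all estimates accurate to $\varepsilon/8$ with probability at least $1-\delta$.

Each candidate takes $nSmMH'$ steps. An agent stores $(p,z,t)$, her own policy, the counters of the schedule, and $Sm$ running sums. For fixed parameters, this takes $O(n+\log M)$ bits, with $M=O(n+\log(2/\delta))$.

An agent who knows her own payoff table in a normal-form game computes her estimates as in Appendix B.1. In round $t$, she plays her first action to accept $\pi^{(t)}$ and her second action to veto it. After the first round without a veto, everyone adopts $\pi^{(t)}$. ∎

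## Appendix C. Lower bound for universal lists (proof of Theorem 4)

*Proof.* Make every state absorbing. Differences of Q-values are then $1-\gamma$ times differences of one-step rewards. An $\varepsilon$-equilibrium therefore induces an $\varepsilon'$-Nash equilibrium in each state, where $\varepsilon'=\varepsilon/(1-\gamma)$.

In each state, form $\lfloor n/2\rfloor$ pairs of agents. Give each pair two target distributions $u,v$ on the actions, with all entries at least $1/(2m)$. Under the actions $(a,a')$, the two rewards are
$$\tfrac12\pm\tfrac14\langle e_a-u,\ e_{a'}-v\rangle\in[0,1].$$
If the two agents play $x$ and $y$, their gains from best deviations sum to
$$\tfrac14\max_a\langle e_a-u,\ y-v\rangle+\tfrac14\max_{a'}\langle e_{a'}-v,\ u-x\rangle.$$
For any $w$ whose entries sum to zero,
$$\max_a\langle e_a-u,w\rangle=\sum_au_a\big(\max_{a'}w_{a'}-w_a\big)\ge\frac{\|w\|_\infty}{2m},$$
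and the same holds with $v$ in place of $u$. An $\varepsilon'$-Nash equilibrium thus satisfies $\|x-u\|_\infty+\|y-v\|_\infty\le16m\varepsilon'$.

Draw the first $m-1$ entries of every target independently and uniformly from $[1/(2m),1/m]$. The last entry is then at least $1/m$. A fixed profile is within $16m\varepsilon'$ of each random entry with probability at most $64m^2\varepsilon'$. There are $2\lfloor n/2\rfloor S(m-1)$ independent entries, so a union bound over the list proves the theorem. ∎

## Appendix D. Operator inequalities

The two facts in this section are standard. We include proofs in the form that we need.

Let $E$ be the exterior algebra of $\mathbb C^d$, and let $\mathsf e_j$ be exterior multiplication by the $j$th basis vector. Put
$$\mathsf a_j=\mathsf e_j-\mathsf e_j^*,\qquad\mathsf b_j=\mathsf e_j+\mathsf e_j^*.$$
These $2d$ matrices anticommute pairwise, and they exchange even and odd degrees. The $\mathsf a_j$ are skew-adjoint with square $-I$, and the $\mathsf b_j$ are self-adjoint with square $I$. So, for $y\in\mathbb R^d$ and $v\in E$,
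$$\Big|\sum_jy_j\mathsf a_jv\Big|=\Big|\sum_jy_j\mathsf b_jv\Big|=|y|\,|v|.\tag{D.1}$$
The Dirac operator $D=\sum_j\mathsf a_j\partial_j$ is self-adjoint, and $D^2=-\Delta$.

**Lemma 10 (Zero mode).** *Let $U:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $U(\theta)-\theta$ bounded. There is $u\in W^{1,2}(\mathbb R^d;E)$ with $\|u\|=1$, $|\theta|u\in L^2$ and*
$$\|\nabla u\|^2\le\int\sum_j\big(|\nabla U_j|-U_j^2\big)|u|^2.$$

*Proof.* Let $\mathcal D=\{u\in W^{1,2}:|\theta|u\in L^2\}$, with its natural norm. It embeds compactly in $L^2$. Consider first $D_0=D+\sum_j\theta_j\mathsf b_j$. Its square is
$$D_0^2=-\Delta+|\theta|^2-d+2\deg,$$
where $\deg$ is the degree in $E$. The Hermite expansion shows that $D_0$ is self-adjoint on $\mathcal D$ and has compact resolvent. It also shows that the kernel is spanned by $e^{-|\theta|^2/2}$, in degree zero. As a map from the even part of $\mathcal D$ to the odd part of $L^2$, the operator $D_0$ is therefore Fredholm of index one.

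Now let $D_U=D+\sum_jU_j\mathsf b_j$. The difference $D_U-D_0$ is bounded on $L^2$, and hence compact from $\mathcal D$ to $L^2$. Compact perturbations preserve the Fredholm index [15, Chapter IV]. So $D_Uu=0$ for some $u\in\mathcal D$ with $\|u\|=1$.

For smooth compactly supported $f$, integration by parts and anticommutation give
$$\|D_Uf\|^2=\|\nabla f\|^2+\int\sum_jU_j^2|f|^2+\int\sum_j\Big\langle f,\ \sum_k(\partial_kU_j)\,\mathsf a_k\mathsf b_jf\Big\rangle.$$
The identity extends to $\mathcal D$ by density. By (D.1), the $j$th inner product has modulus at most $|\nabla U_j|\,|f|^2$. Taking $f=u$ proves the lemma. ∎

**Lemma 11 (Commutator bound).** *Write $\chi(y)=\int e^{\mathrm i\tau y}\nu(\tau)\,d\tau$, and let $c_3=\int|\tau\nu(\tau)|\,d\tau<\infty$. Let $X,X'$ be bounded self-adjoint operators on two Hilbert spaces, and let $J$ be a bounded operator from the first space to the second. For every $r>0$,*
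$$\|\chi(X'/r)J-J\chi(X/r)\|\le\frac{c_3}{r}\,\|X'J-JX\|.$$
*The same bound holds when $X=X'=D$ on $L^2(\mathbb T^d;E)$ and $J$ is multiplication by a trigonometric polynomial.*

*Proof.* Differentiating $e^{\mathrm isX'}Je^{\mathrm i(\tau-s)X}$ in $s$ gives Duhamel's formula
$$e^{\mathrm i\tau X'}J-Je^{\mathrm i\tau X}=\mathrm i\int_0^\tau e^{\mathrm isX'}(X'J-JX)\,e^{\mathrm i(\tau-s)X}\,ds.$$
The right side has norm at most $|\tau|\,\|X'J-JX\|$. Replace $\tau$ by $\tau/r$ and integrate against $\nu$. In the Dirac case, apply the same computation to $E$-valued trigonometric polynomials. They form a dense subspace that is preserved by $D$, $e^{\mathrm isD}$ and $J$. ∎
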